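# Universal consistency of twin support vector machines at stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract** A twin support vector machine (TWSVM) fits two functions and classifies by comparing their absolute values. Its consistency theory assumes that both training problems are solved globally, although solvers for nonconvex variants only find approximate stationary points. We determine exactly when such points suffice. For a class of losses that includes all convex ones, every rule built from asymptotically stationary points is strongly universally consistent, for all universal kernels, if and only if two one-dimensional conditions hold. The conditional risks must be quasiconvex, and their critical points, including those at infinity, must be correctly ordered in absolute value. Both conditions are already necessary for a single Gaussian kernel in dimension three. A companion theorem gives the exact condition for approximate global minimizers with a general regularization function. In both theorems, the earlier covering number, localized covering number and stability assumptions are replaced by one weaker condition.

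**Keywords** Binary classification · Twin support vector machine (TWSVM) · Universal consistency · Nonconvex loss · Stationary point

## 1 Introduction

A classification method is *universally consistent* if its error probability tends to the Bayes risk under every distribution. For a method defined by an optimization problem, this guarantee is most useful when it applies to the solution that is actually computed.

Existing results are of two types. The first concerns global minimizers. Steinwart [18] proved universal consistency of regularized kernel classifiers under covering number or stability conditions. Zhang [22], Bartlett et al. [2] and Steinwart [19] related surrogate risks to classification risk through conditional risks. Recently, Schölpple et al. [16] gave a common analysis of approximate minimization and mirror descent for convex losses.

The second type concerns stationary points. Loh and Wainwright [11], Mei et al. [12], Elsener and van de Geer [8], Davis and Drusvyatskiy [6] and Qi et al. [15] studied them in parametric models. Closest to our setting, Foster et al. [9] obtained dimension-free risk bounds for stationary points of regularized generalized linear models and robust regression. Those bounds assume a smooth loss and a correctly specified model of bounded norm.

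The TWSVM of Jayadeva et al. [10] fits one function for each class, and the twin bounded SVM (TBSVM) of Shao et al. [17] adds regularization. Robust variants use nonconvex losses, as in [14]. Xu et al. [21] proposed a general framework for such methods. Their Theorems 4–6 assert universal consistency of the global minimizers when both losses are *admissible*, meaning that the conditional minimizers have the sign of the Bayes classifier.

That analysis leaves two problems. First, admissibility is not the right hypothesis. If the admissible hinge loss is used in both problems with the same quadratic penalty, the two solutions coincide and the classifier is constant. So the theorems do not hold as stated. Moreover, a loss that asks the first function to vanish on the positive class is never admissible. Second, a nonconvex problem usually cannot be solved globally.

In this study, we address both problems. The main result, Theorem 2, replaces global minimizers by arbitrary asymptotically stationary points and gives a necessary and sufficient condition on the losses. It assumes neither differentiability nor a model for the distribution. We know of no earlier characterization of this kind for kernel classifiers. Theorem 1 gives the corresponding result for approximate global minimizers.

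Section 2 fixes notation, and Sect. 3 describes the framework. Section 4 introduces the conditions and outlines the argument. Section 5 states the results with examples, and Sect. 6 concludes. All proofs are in the appended supplementary material.

## 2 Preliminaries

Let $X$ be a compact metric space and $Y=\{-1,1\}$. Let $k$ be a continuous kernel with reproducing kernel Hilbert space $H$, feature map $\Phi$ and $K=\sup_x\sqrt{k(x,x)}$. We always assume that $k$ is universal, that is, $H$ is dense in $\mathcal C(X)$. We write $\|\cdot\|$ for the norm of $H$. The space $\overline{\mathbb R}=[-\infty,\infty]$ is compact under the metric $d(s,t)=|\arctan s-\arctan t|$.

For a function $h$ of a label and other arguments, and for $\alpha\in[0,1]$, write
$$\bar h(\alpha,\cdot)=\alpha h(1,\cdot)+(1-\alpha)h(-1,\cdot),\qquad 0\cdot\infty=0 .$$

A *loss* is a continuous function $L:Y\times\mathbb R\to[0,\infty)$ whose limits $L(y,\pm\infty)$ exist in $[0,\infty]$. Its conditional risk is $C(\alpha,t)=\bar L(\alpha,t)$, and $M(\alpha)=\inf_tC(\alpha,t)$. A function on the line is *quasiconvex* if its sublevel sets are intervals. The symbol $\partial$ denotes the Clarke subdifferential in $t$. For a locally Lipschitz function it is a nonempty compact interval, is locally bounded, and has closed graph [4].

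**Definition 1** A locally Lipschitz loss is *regular* if

- (R1) $\partial C(\alpha,t)=\alpha\,\partial L(1,t)+(1-\alpha)\,\partial L(-1,t)$ for all $\alpha$ and $t$;
- (R2) there are $\Lambda(y,\pm\infty)\in[0,\infty]$ such that $t\psi\to\Lambda(y,\pm\infty)$ whenever $t\to\pm\infty$ and $\psi\in\partial L(y,t)$.

Condition (R1) holds if, near each $t$, one of $L(\pm1,\cdot)$ is continuously differentiable or both are convex. Every convex loss also satisfies (R2). Indeed, on an unbounded tail $t\psi\to\infty$, and on a bounded tail $|t\psi|\le 2|L(y,t/2)-L(y,t)|\to0$.

A *regularization function* $\Omega(c,t)\ge 0$ is continuous, nondecreasing and unbounded in $t\ge0$ for each $c>0$. It satisfies $\Omega(c,0)=0$, and $\Omega(c,t)\to0$ as $c\to0$.

**Definition 2** Let $w(n,m)^2$ be the supremum, over $x_1,\dots,x_m\in X$, of the $n$th largest eigenvalue of the matrix $(k(x_j,x_l)/m)_{j,l}$. A sequence $(\delta_m)$ is *moderate* if
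$$\delta_m\,w(\lceil\epsilon m\rceil,m)\to0\qquad\text{for every }\epsilon\in(0,1).$$

Measuring capacity by Gram eigenvalues is standard; see, for example, [1].

## 3 A general framework for computed twin support vector machines

Let $(x_1,y_1),(x_2,y_2),\dots$ be independent with distribution $P$, and let $S$ consist of the first $m$ pairs. Write $P_X$ for the marginal distribution and $\eta(x)=P(y=1\mid x)$. Following [21], we consider the objectives
$$F_i(f)=\frac1m\sum_{j=1}^mL_i(y_j,f(x_j))+\Omega(c_i(m),\|f\|),\qquad f\in H,\quad i=1,2, \tag{1}$$
where $0<c_i(m)\to0$. Trade-off parameters are included in the losses. A pair $(f_1,f_2)$ predicts $1$ where $|f_2|>|f_1|$, and $-1$ elsewhere. We omit $i$ when discussing one problem.

**Definition 3** Let $\tau\ge0$. A function $f\in H$ is a *$\tau$-minimizer* if $F(f)\le\inf F+\tau$. When $L$ is regular and $\Omega(c,t)=ct^2$, it is *$\tau$-stationary* if there are $\tilde f\in H$ and $\psi_j\in\partial L(y_j,\tilde f(x_j))$ such that
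$$\|f-\tilde f\|\le\tau,\qquad \Big\|\frac1m\sum_{j=1}^m\psi_j\Phi(x_j)+2c\tilde f\Big\|\le\tau\sqrt c . \tag{2}$$

Allowing a nearby point $\tilde f$ is customary in nonsmooth optimization [6]. By Clarke's sum and chain rules, every local minimizer and every Clarke critical point of $F$ is $0$-stationary.

A *minimizing rule* measurably assigns to each sample a $\tau_m$-minimizer of each objective, for some deterministic $\tau_m\to0$. A *stationary rule* is defined in the same way with $\tau_m$-stationary points. Exact minimizers exist and can be selected measurably, so both classes are nonempty.

Comparison with $f=0$ shows that a $\tau$-minimizer of $F_i$ has norm at most
$$\delta_i(c,\tau)=\sup\{t:\Omega(c,t)\le L_i(1,0)+L_i(-1,0)+\tau\}.$$
For $\tau=0$, this is the radius used in [21].

Many twin machines are specified by an even proximity loss $\rho$, a slack loss $\varphi$ and weights $\lambda_1,\lambda_2>0$:
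$$L_1(1,t)=L_2(-1,t)=\rho(t),\qquad L_1(-1,t)=\lambda_1\varphi(-t),\qquad L_2(1,t)=\lambda_2\varphi(t). \tag{3}$$
The TBSVM losses are $\rho(t)=t^2/2$ and $\varphi(t)=(1-t)_+$.

## 4 Universal consistency of TWSVMs

### 4.1 Definitions

**Definition 4** (*Universal consistency*) Let $R_P(f_1,f_2)$ be the error probability of the pair $(f_1,f_2)$, and let $R_P=\int\min(\eta,1-\eta)\,dP_X$ be the Bayes risk. A rule is *universally consistent* if $R_P(f_{1,S},f_{2,S})\to R_P$ in probability for every $P$. It is *strongly* universally consistent if the convergence is almost sure.

**Definition 5** (*Minimal and critical sets*) For a loss, put
$$T(\alpha)=\{t\in\overline{\mathbb R}:C(\alpha,t)=M(\alpha)\}.$$
For a regular loss, also put
$$Z(\alpha)=\{t\in\mathbb R:0\in\partial C(\alpha,t)\}\cup\{t=\pm\infty:\bar\Lambda(\alpha,t)=0\}.$$

The treatment of infinity is modelled on Cerami's condition in critical point theory [3]. If $\bar\Lambda(\alpha,t)>0$, the conditional risk grows at least logarithmically towards $t$. Hence $\emptyset\ne T(\alpha)\subset Z(\alpha)$.

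**Definition 6** (*Separation*) Two families $U_1(\alpha),U_2(\alpha)\subset\overline{\mathbb R}$ are *separated* if all $t_i\in U_i(\alpha)$ satisfy
$$|t_1|<|t_2|\quad\text{when }\alpha>1/2,\qquad |t_1|>|t_2|\quad\text{when }\alpha<1/2 .$$

**Definition 7** (*Limit measures*) Given a sequence $(f_m)$, let $\nu_m$ be the law of $(x,f_m(x))$ under $P_X$. A *limit measure* is a weak subsequential limit of $(\nu_m)$ on $X\times\overline{\mathbb R}$. The sequence *approaches* a family $U$ if
$$\int d\big(f_m(x),U(\eta(x))\big)\,dP_X(x)\to0 .$$

Limit measures are Young measures [20]. They record both oscillation and escape to infinity.

### 4.2 Assertion

The arguments in [18, 21] pass through convergence of the surrogate risks to their minima. This can fail even for consistent stationary rules, as Example 1 will show. We use the following steps instead.

**Step 1:** Show that empirical inequalities pass to limit measures on balls of moderate radius.

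**Step 2:** Show that two sequences approaching separated families attain the Bayes risk.

**Step 3:** Show that approximate minimizers approach $T$, and that stationary points approach $Z$ when the conditional risks are quasiconvex.

**Step 4:** Construct an inconsistent rule whenever one of the conditions fails.

In Step 3, we test the stationarity condition against $f-g$ for a fixed $g$, pass to the limit, and only then choose $g$. This adapts Minty's monotonicity method [13]. Testing against the true parameter also underlies [9, 12].

## 5 Theoretical results

We first compare moderateness with the conditions of [21]. Put $\delta_m=\delta(c(m),0)$, and let $L_m$ be the restriction of $L$ to $Y\times[-K\delta_m,K\delta_m]$. Denote its Lipschitz constant by $|L_m|_1$ and its inverse modulus of continuity by $\omega^{-1}(L_m,\cdot)$. Let $\mathcal H(\delta,m,\zeta)$ be the logarithm of the largest maximum-norm $\zeta$-covering number of $\{\|f\|\le\delta\}$ restricted to $m$ points. The hypotheses of Theorems 4 and 5 of [21] each imply
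$$\frac{\|L_m\|_\infty^2}{m}\,\mathcal H\big(\delta_m,m,\omega^{-1}(L_m,\epsilon)\big)\to0\qquad\text{for all }\epsilon>0, \tag{4}$$
while Theorem 6 there assumes
$$\Omega(c,t)=ct^2,\qquad mc(m)^2/|L_m|_1^4\to\infty . \tag{5}$$

**Lemma 1** *(i) Every nonnegative sequence of order $O(\sqrt m)$ is moderate. (ii) If $L$ is not constant in $t$, each of (4) and (5) implies that $\delta(c(m),0)$ is moderate.*

Moderateness is strictly weaker. For the TBSVM losses with $\Omega(c,t)=ct^2$, condition (4) requires $mc(m)^2\to\infty$, and (5) requires $mc(m)^4\to\infty$. Lemma 1 allows $c(m)=1/m$ for every kernel.

**Lemma 2** *Let $(\delta_m)$ be moderate. With probability one, the following holds for every sequence with $\|f_m\|\le\delta_m$. If $\nu_m\to\nu$ along a subsequence, then along that subsequence*
$$\liminf\frac1m\sum_{j=1}^mh(y_j,x_j,f_m(x_j))\ge\int\bar h(\eta(x),x,t)\,d\nu(x,t)$$
*for every lower semicontinuous $h:Y\times X\times\overline{\mathbb R}\to(-\infty,\infty]$.*

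**Lemma 3** *Let $U,U_1,U_2$ be families of minimal or critical sets.*

*(i) If every limit measure of $(f_m)$ is concentrated on $\{(x,t):t\in U(\eta(x))\}$, then $(f_m)$ approaches $U$.*

*(ii) If $(f_{i,m})$ approaches $U_i$ for $i=1,2$, and $U_1,U_2$ are separated, then $R_P(f_{1,m},f_{2,m})\to R_P$.*

These lemmas give Steps 1 and 2. The next two subsections give the remaining steps for each kind of rule.

### 5.1 Universal consistency based on approximate minimization

**Lemma 4** *Let $\tau_m\to0$, and let $\delta(c(m),\tau_m)$ be moderate. With probability one, every sequence of $\tau_m$-minimizers approaches $T$.*

**Theorem 1** *Let $k$ be universal, let $L_1,L_2$ be losses, let $\Omega$ be a regularization function, and let $c_i(m)\to0$.*

*(i) If $T_1,T_2$ are separated, then every minimizing rule for which both sequences $\delta_i(c_i(m),\tau_m)$ are moderate is strongly universally consistent.*

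*(ii) If $T_1,T_2$ are not separated, then some minimizing rule is not universally consistent.*

With $\tau_m=0$, part (i) corrects and strengthens Theorems 4–6 of [21] for losses having limits at infinity. Neither the growth nor the modulus of continuity of the loss enters. Almost sure convergence needs no additional summability condition.

### 5.2 Universal consistency based on stationarity

In this subsection, the losses are regular and $\Omega(c,t)=ct^2$.

**Lemma 5** *Suppose that $C(\alpha,\cdot)$ is quasiconvex for every $\alpha$. Let $\tau_m\to0$, and let $c(m)^{-1/2}$ be moderate. With probability one, every sequence of $\tau_m$-stationary points approaches $Z$.*

For the converse, fix any $\gamma>0$ and $a\in(0,1)$, and consider the setting
$$X=[-1,1]^3,\qquad k(x,x')=e^{-\gamma|x-x'|^2},\qquad c_1(m)=c_2(m)=m^{-a}. \tag{6}$$

**Lemma 6** *If $Z_1,Z_2$ are not separated, then some stationary rule in the setting (6) is not universally consistent.*

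**Lemma 7** *The same conclusion holds if $Z_1,Z_2$ are separated but some $C_i(\alpha,\cdot)$ is not quasiconvex.*

In Lemma 7, every pair of conditional critical points gives the correct label. Failure comes from a rapid oscillation across a hump of the conditional risk. The kernel amplifies this oscillation in another region, where it causes errors.

**Theorem 2** *For regular losses $L_1,L_2$, the following statements are equivalent.*

*(a) The functions $C_1(\alpha,\cdot)$ and $C_2(\alpha,\cdot)$ are quasiconvex for all $\alpha\in[0,1]$, and $Z_1,Z_2$ are separated.*

*(b) For every compact metric space, every universal kernel and all $c_i(m)\to0$ with $c_i(m)^{-1/2}$ moderate, every stationary rule is strongly universally consistent.*

*(c) In the setting (6), every stationary rule is universally consistent.*

*In particular, (b) applies whenever $c_i(m)\to0$ and $\inf_m mc_i(m)>0$.*

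Suppose that (a) holds and the losses have Lipschitz derivatives. Then $\nabla F_i$ is Lipschitz with a constant $\ell$ independent of $m$. By the standard descent inequality, one of the first $N$ gradient descent iterates from $0$, with step $1/\ell$, satisfies $\|\nabla F_i\|^2\le2\ell F_i(0)/N$. Thus any iteration counts with $N(m)c_i(m)\to\infty$ yield a rule covered by (b).

The next two examples have the form (3). For $0<\alpha<1$, put $r=\alpha/(1-\alpha)$. Up to positive factors, $C_1(\alpha,-t)$ and $C_2(\alpha,t)$ equal $\rho(t)+\xi\varphi(t)$ with $\xi=\lambda_1/r$ and $\xi=\lambda_2r$, respectively.

**Example 1** (*Ramp loss*) Take $\rho(t)=t^2/2$ and the ramp loss [5] $\varphi(t)=\min\{(1-t)_+,1+s\}$, with $s>0$. The function $\rho+\xi\varphi$ is quasiconvex, and its only critical point is $\min(1,\xi)$. At $\alpha=1$, both conditional risks are quasiconvex, $Z_1=\{0\}$ and $Z_2=[-\infty,-s]\cup[1,\infty]$. The case $\alpha=0$ is symmetric.

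Hence (a) holds exactly when $\min(1,\lambda_2r)-\min(1,\lambda_1/r)$ has the sign of $r-1$ for all $r\ne1$. This is equivalent to $\lambda_1=\lambda_2\le1$.

Stationary points here need not be approximate minimizers. If $P$ is concentrated at $(x_0,1)$, a fixed $f_2$ with $f_2(x_0)=-2s$ is $O(\sqrt{c_2})$-stationary. Its objective value is at least $\lambda_2(1+s)$, whereas $\inf F_2\to0$.

**Example 2** (*Cauchy loss*) Take $\rho(t)=\log(1+t^2/s^2)$ and $\varphi(t)=\rho(1-t)$, with $s>0$. Then $\Lambda\equiv2$. The critical points of $\rho+\xi\varphi$ are the solutions in $(0,1)$ of
$$Q(t):=\rho'(t)/\rho'(1-t)=\xi .$$
With $p=t(1-t)\le1/4$, the derivative of $\log Q$ has the sign of $s^4+s^2-4s^2p-p^2$. The smallest value of this expression is $s^4-1/16$.

For $s\ge1/2$, the function $Q$ is therefore an increasing bijection onto $(0,\infty)$. For $s<1/2$, the function $\rho+\varphi$ has a strict local maximum at $1/2$. Thus (a) holds if and only if
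$$\lambda_1=\lambda_2\qquad\text{and}\qquad s\ge1/2 .$$

For global minimizers there is no threshold in $s$. Adding the optimality inequalities for two values of $\xi$ shows that minimizers are nondecreasing in $\xi$, and $Q(t)=\xi$ makes the increase strict. So $T_1,T_2$ are separated for every $s>0$ when $\lambda_1=\lambda_2$.

**Example 3** (*Bounded losses*) If $L_1$ or $L_2$ is regular and bounded for both labels, its critical sets contain $\pm\infty$ for every $\alpha$. Condition (a) then fails, even if the global minimizers are consistent.

## 6 Conclusion

We have characterized the loss pairs for which the twin framework is universally consistent, both under approximate minimization and under approximate stationarity. The first requires separated minimal sets. The second requires separated critical sets and quasiconvex conditional risks.

The positive results include exact solutions. The converses concern the classes of rules with vanishing tolerance, and do not say that a particular solver must fail when the conditions are violated. Convergence rates are not considered here.

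## Supplementary material: proofs of lemmas and theorems

We use three elementary facts.

**(F1)** The sets $T(\alpha)$ and $Z(\alpha)$ are compact in $\overline{\mathbb R}$, and their graphs are closed in $(0,1)\times\overline{\mathbb R}$. For $T$, this follows from continuity of $C$. For $Z$, it follows from (R1), (R2) and the properties of $\partial L$. Hence $d(t,T(\alpha))$, $d(t,Z(\alpha))$ and $\min T(\alpha)$ are lower semicontinuous in $\alpha\in(0,1)$, and so are Borel on $[0,1]$.

**(F2)** If $\nu_m\to\nu$, then $\int u\,d\nu_m\to\int u\,d\nu$ for every bounded $u$ that is Borel in $x$ and continuous in $t\in\overline{\mathbb R}$. Indeed, all these measures have marginal $P_X$, and $x\mapsto u(x,\cdot)$ can be approximated in $L_1(P_X;\mathcal C(\overline{\mathbb R}))$ by continuous maps.

**(F3)** By universality, every bounded Borel function on $X$ is the $P_X$-almost everywhere limit of a uniformly bounded sequence of functions in $H$.

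In the converse proofs, we construct candidates whose tolerances tend to zero in probability. Some deterministic $\tau_m\to0$ then bounds these tolerances with probability tending to one. The required rule returns the candidates when they meet the tolerance $\tau_m$, and exact minimizers otherwise.

### Proof of Lemma 1

(i) Fix $\zeta>0$. Since $\Phi(X)$ is compact, it lies within distance $\zeta$ of a subspace of some finite dimension $N$. Every normalized Gram matrix is then the sum of a matrix of rank at most $N$ and a positive semidefinite matrix of trace at most $\zeta^2$. Weyl's inequality gives $w(n,m)^2\le\zeta^2/(n-N)$ for $n>N$. Hence $\limsup m\,w(\lceil\epsilon m\rceil,m)^2\le\zeta^2/\epsilon$, and $\zeta$ is arbitrary.

(ii) Give $\mathbb R^m$ the norm $|v|_m=(m^{-1}\sum v_j^2)^{1/2}$. The set
$$\mathcal E=\{(f(x_j))_{j\le m}:\|f\|\le\delta_m\}$$
is an ellipsoid. Its semiaxes are $\delta_m$ times the square roots of the normalized Gram eigenvalues.

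Suppose that $(\delta_m)$ is not moderate. Then there are $\epsilon,\zeta>0$ such that, for infinitely many $m$ and suitable points, $\mathcal E$ contains a ball of radius $\zeta$ and dimension $\lceil\epsilon m\rceil$. Since $|\cdot|_m$ is at most the maximum norm, comparing volumes gives $\mathcal H(\delta_m,m,\zeta/2)\ge\epsilon m\log2$.

By (i), $\delta_m/\sqrt m\to\infty$ along these $m$. As $L$ is not constant in $t$, both $\|L_m\|_\infty$ and $|L_m|_1$ are eventually bounded away from zero. For the same reason, eventually $\omega^{-1}(L_m,\epsilon')\le\zeta/2$ for a sufficiently small fixed $\epsilon'$. Thus (4) fails. If $\Omega(c,t)=ct^2$, then $mc(m)\to0$ along these $m$, so (5) fails too. ∎

### Proof of Lemma 2

We first show that, almost surely, for all continuous $h:Y\times X\times\overline{\mathbb R}\to\mathbb R$,
$$D_m:=\sup_{\|f\|\le\delta_m}\Big|\frac1m\sum_jh(y_j,x_j,f(x_j))-\mathbb E\,h(y,x,f(x))\Big|\to0. \tag{7}$$
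Consider products $h=u(y,x)\chi(t)$. Here $u$ is continuous with $|u|\le1$, and $\chi:\overline{\mathbb R}\to[0,1]$ is continuous, nondecreasing and Lipschitz on $\mathbb R$. Countably many such products span a dense subspace of the continuous functions, so it suffices to treat one of them.

Fix $\epsilon\in(0,1)$, put $n=\lceil\epsilon m\rceil$, and condition on the sample. The ellipsoid $\mathcal E$ lies within $|\cdot|_m$-distance $\delta_mw(n,m)$ of a subspace $V$ of dimension $n-1$. For $v\in V$, we have
$$\chi(v_j)=\int_0^1\mathbf 1\{\chi(v_j)>z\}\,dz .$$
Each set $\{j:\chi(v_j)>z\}$ has the form $\{j:v_j>b\}$ for some real $b$. These are positivity sets of a vector space of dimension at most $n$, so their VC dimension is at most $n$. By Sauer's lemma there are at most $(em/n)^n$ of them [7, Chap. 13].

Symmetrization and the maximal inequality for finitely many Rademacher sums now give
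$$\mathbb ED_m\le2\operatorname{Lip}(\chi)\,\delta_mw(n,m)+2\sqrt{\frac{2\log\big(2(em/n)^n\big)}m}.$$
Letting $m\to\infty$ and then $\epsilon\to0$ shows that $\mathbb ED_m\to0$. Changing one observation changes $D_m$ by at most $2/m$. McDiarmid's inequality gives $\Pr(D_m>\mathbb ED_m+z)\le e^{-mz^2/2}$, and the Borel–Cantelli lemma proves (7).

By (7) and (F2), the lemma holds with equality for continuous $h$. A lower semicontinuous $h$ on a compact metric space, with values in $(-\infty,\infty]$, is an increasing limit of continuous functions. Monotone convergence completes the proof. ∎

### Proof of Lemma 3

(i) Every subsequence of $(\nu_m)$ has a weakly convergent subsequence. Apply (F2) to $u(x,t)=d(t,U(\eta(x)))$.

(ii) Every subsequence has a further subsequence along which $d(f_{i,m}(x),U_i(\eta(x)))\to0$ almost everywhere, for both $i$. Consider such an $x$ with $\eta(x)\ne1/2$. By compactness and separation, the predicted label at $x$ is eventually the Bayes label. The excess risk is the integral of $|2\eta-1|$ over the set where these labels differ. It tends to zero by dominated convergence. ∎

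### Proof of Lemma 4

Work on the event of Lemma 2, and let $\nu$ be a limit measure. For each $g\in H$,
$$\frac1m\sum_jL(y_j,f_m(x_j))\le\frac1m\sum_jL(y_j,g(x_j))+\Omega(c(m),\|g\|)+\tau_m .$$
Applying Lemma 2 to $L(y,t)-L(y,g(x))$ gives
$$\int C(\eta(x),t)\,d\nu\le\int C(\eta,g)\,dP_X .$$
By (F3), this extends to bounded Borel $g$.

Enumerate the rationals. Let $g_N(x)$ be the first minimizer of $C(\eta(x),\cdot)$ among the first $N$ of them. The bounded functions $C(\eta,g_N)$ decrease to $M(\eta)$. Hence $\int[C(\eta(x),t)-M(\eta(x))]\,d\nu\le0$, so $t\in T(\eta(x))$ for $\nu$-almost all $(x,t)$. Apply Lemma 3(i). ∎

### Proof of Theorem 1

Part (i) follows from Lemmas 4 and 3(ii).

For (ii), suppose that separation fails at $\alpha\ne1/2$ and $t_i\in T_i(\alpha)$. Choose real numbers $t_{i,n}\to t_i$ with
$$(2\alpha-1)(|t_{2,n}|-|t_{1,n}|)<0 .$$
Let $P_X$ be concentrated at a point $x_0$ with $\eta(x_0)=\alpha$. Choose $g_{i,n}\in H$ with $g_{i,n}(x_0)=t_{i,n}$. If $\hat\alpha$ is the fraction of positive labels, then
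$$F_i(g_{i,n})-\inf F_i\le C_i(\hat\alpha,t_{i,n})-M_i(\hat\alpha)+\Omega(c_i(m),\|g_{i,n}\|).$$
The concave function $M_i$ is continuous on $(0,1)$, and $\hat\alpha=\alpha$ when $\alpha\in\{0,1\}$. As $m\to\infty$, the right side therefore tends almost surely to $C_i(\alpha,t_{i,n})-M_i(\alpha)$. This limit tends to zero with $n$.

If $n=n(m)\to\infty$ slowly enough, both tolerances tend to zero in probability. The candidates have excess risk $|2\alpha-1|$. ∎

### Proof of Lemma 5

Since $\|f_m-\tilde f_m\|_\infty\le K\tau_m$, we may assume that $f_m=\tilde f_m$. For $s\in\mathbb R$, define
$$h(y,t,s)=\begin{cases}\min\{\psi(t-s):\psi\in\partial L(y,t)\},&t\in\mathbb R,\\ \Lambda(y,t),&t=\pm\infty .\end{cases}$$
This function is lower semicontinuous. At finite $t$, this follows from the local boundedness and closed graph of $\partial L$. At infinite $t$, it follows from (R2). By compactness, $h(y,t,0)\ge-B$ for some $B\ge0$.

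By (R1), we have $\bar h(\alpha,t,s)=\min\{\psi(t-s):\psi\in\partial C(\alpha,t)\}$ for finite $t$. Also,
$$\bar h(\alpha,t,s)=(1-s/t)\,\bar h(\alpha,t,0)\qquad\text{whenever }|s|<|t|\le\infty. \tag{8}$$

*An empirical inequality.* Fix $g\in H$, and take the inner product of the vector in the second inequality of (2) with $f_m-g$. Use
$$2\langle f_m,f_m-g\rangle=\|f_m\|^2-\|g\|^2+\|f_m-g\|^2$$
and $\tau\sqrt c\,\|f_m-g\|\le c\|f_m-g\|^2+\tau^2/4$. This yields
$$\frac1m\sum_jh(y_j,f_m(x_j),g(x_j))+c(m)\|f_m\|^2\le c(m)\|g\|^2+\tau_m^2/4. \tag{9}$$
Taking $g=0$ gives $\|f_m\|^2\le(B+1)/c(m)$ once $\tau_m\le2$. These radii are moderate. On the event of Lemma 2, every limit measure therefore satisfies
$$\int\bar h(\eta(x),t,g(x))\,d\nu(x,t)\le0\qquad\text{for all }g\in H. \tag{10}$$

*Extension to bounded functions.* The function $\bar h(\eta(x),t,0)$ is bounded below, so (10) with $g=0$ shows that it is $\nu$-integrable. For each $N>0$ there is a constant $B_N$ such that
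$$|\bar h(\alpha,t,s)|\le2|\bar h(\alpha,t,0)|+B_N\qquad\text{for }|s|\le N .$$
This follows from (8) when $|t|>N$, and from local boundedness otherwise. Since $\bar h$ is continuous in $s$, (F3) and dominated convergence extend (10) to all bounded Borel $g$.

*Choice of the comparison function.* Put $t^*(x)=\min T(\eta(x))\in\overline{\mathbb R}$. By quasiconvexity, $C(\eta(x),\cdot)$ is nonincreasing to the left of $t^*(x)$ and nondecreasing to its right. Thus its subgradients are nonpositive to the left and nonnegative to the right.

Let $g_N$ be $t^*$ clipped to $[-N,N]$. If $|t|\le N$, then $t-g_N(x)$ is zero or has the sign of $t-t^*(x)$, so $\bar h(\eta(x),t,g_N(x))\ge0$. If $|t|>N$, then (8) gives the lower bound $-2B$. Fatou's lemma and (10) imply
$$\int\liminf_{N\to\infty}\bar h(\eta(x),t,g_N(x))\,d\nu\le0 .$$

The integrand is nonnegative everywhere. We claim that it is positive whenever $t\notin Z(\eta(x))$. For infinite $t$, it equals $\bar\Lambda(\eta(x),t)>0$. For finite $t$, we have $t\ne t^*(x)$. The compact interval $\partial C(\eta(x),t)$ avoids zero and has the sign of $t-t^*(x)$, while $g_N(x)\to t^*(x)$. This proves the claim.

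Hence $\nu$ is concentrated on $\{t\in Z(\eta(x))\}$, and Lemma 3(i) applies. ∎

### Proof of Lemma 6

Suppose that separation fails at $\alpha\ne1/2$ and $t_i\in Z_i(\alpha)$. Let $P_X$ be concentrated at $x_0$, with $\eta(x_0)=\alpha$. Write $c=m^{-a}$, and note that $k(x_0,x_0)=1$.

If $t_i$ is finite, take $\tilde f_i=t_i\Phi(x_0)$. By (R1), there are $\psi_\pm\in\partial L_i(\pm1,t_i)$ with $\alpha\psi_++(1-\alpha)\psi_-=0$. With these subgradients, the second norm in (2) equals
$$|(\hat\alpha-\alpha)(\psi_+-\psi_-)+2ct_i|=O_P(m^{-1/2})+O(c)=o_P(\sqrt c).$$

If $t_i=\pm\infty$, take $\tilde f_i=\pm\zeta c^{-1/2}\Phi(x_0)$. Every label $y$ of positive probability has $\Lambda_i(y,t_i)=0$. For fixed $\zeta>0$, the same norm is therefore at most $(2\zeta+o(1))\sqrt c$. Let $\zeta=\zeta_m\to0$ so slowly that this bound is $o(\sqrt c)$ and $\zeta_mc^{-1/2}\to\infty$. Use the same $\zeta_m$ for both indices.

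In all cases, $(2\alpha-1)(|\tilde f_2(x_0)|-|\tilde f_1(x_0)|)\le0$ for large $m$. Adding $\pm\Phi(x_0)/m$ to one of the functions makes the inequality strict. The resulting candidates have excess risk $|2\alpha-1|$. ∎

### Proof of Lemma 7

Suppose that $C_1(\alpha,\cdot)$ is not quasiconvex, and put $\beta=3/4$. For $C_2$, exchange the two problems and use $\beta=1/4$.

If an infinite $t$ belonged to $Z_i(\beta)$, then $\Lambda_i(\pm1,t)=0$. It would then belong to $Z_i(\alpha')$ for every $\alpha'$, contrary to separation. Hence $C_1(\beta,t)\to\infty$ as $|t|\to\infty$, and $T_2(\beta)\subset(-A,A)$ for some $A>0$.

*Two oscillations.* For $\alpha'\in[0,1]$, define
$$W_{\alpha'}(b,\sigma)=\frac1{2\pi}\int_0^{2\pi}C_1(\alpha',b+\sigma\cos\theta)\,d\theta .$$
This function is locally Lipschitz and even in $\sigma$. For $\sigma\ne0$, the variable $b+\sigma\cos\theta$ has a density. By dominated convergence, both partial derivatives then exist and are obtained by differentiating under the integral.

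We first find $(b_1,\sigma_1)$ at which
$$\sigma_1>0,\qquad\partial_bW_\alpha=0,\qquad\partial_\sigma W_\alpha<0. \tag{11}$$
Choose real $t_-<t_0<t_+$ such that $C^*=C_1(\alpha,t_0)$ is the maximum on $[t_-,t_+]$ and exceeds both endpoint values. Consider the triangle
$$\{(b,\sigma):\sigma\ge0,\ t_-\le b-\sigma,\ b+\sigma\le t_+\}.$$
On its two slanted sides, $W_\alpha<C^*$. By compactness, $W_\alpha+\zeta\sqrt\sigma<C^*$ there for some $\zeta>0$. On the base, this perturbed function is at most $C^*$. It exceeds $C^*$ at $(t_0,\sigma)$ for small $\sigma>0$, because $W_\alpha$ is Lipschitz. Its maximum is therefore interior, which gives (11).

Next we find $(b_3,\sigma_3)$ at which
$$\sigma_3>2A,\qquad\partial_bW_\beta=0,\qquad\partial_\sigma W_\beta>0. \tag{12}$$
For $\sigma>0$, the inequality
$$|b+\sigma\cos\theta|\ge|b|+\sigma/2 \tag{13}$$
holds on at least a third of the circle. Hence $W_\beta\to\infty$ as $|b|+\sigma\to\infty$. The function $W_\beta+1/(\sigma-2A)$ thus attains its minimum on $\mathbb R\times(2A,\infty)$, which gives (12).

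Put $(b_2,\sigma_2)=(b_1,-\sigma_1)$ and $(b_4,\sigma_4)=(b_3,-\sigma_3)$. Put also $\alpha_1=\alpha_2=\alpha$ and $\alpha_3=\alpha_4=\beta$. The numbers $\Delta_j=\partial_\sigma W_{\alpha_j}(b_j,\sigma_j)$ have signs $(-,+,+,-)$.

*The distribution.* For $u\in(0,1)$, let $(v_1,\dots,v_4)=(u,-u,1,-1)$. Let $G$ be the positive definite matrix with entries $G_{jl}=e^{-\gamma(v_j-v_l)^2}$, and solve $Gq=(\sigma_1,\dots,\sigma_4)^T$. By symmetry, $q_2=-q_1$ and $q_4=-q_3$. With
$$\Gamma(v,v')=2e^{-\gamma(v^2+v'^2)}\sinh(2\gamma vv'),$$
the system reduces to
$$\Gamma(u,u)q_1+\Gamma(u,1)q_3=\sigma_1,\qquad \Gamma(u,1)q_1+\Gamma(1,1)q_3=\sigma_3 .$$
Its determinant is positive, since its matrix is the restriction of $G$ to odd vectors. By Cramer's rule, $q_1$ and $q_3$ have the respective signs of
$$\sigma_1\Gamma(1,1)-\sigma_3\Gamma(u,1)\qquad\text{and}\qquad\sigma_3\Gamma(u,u)-\sigma_1\Gamma(u,1).$$
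As $u\to0$, we have $\Gamma(u,1)\asymp u$ and $\Gamma(u,u)\asymp u^2$. Fix $u$ so small that $q_1>0>q_3$. Then $q_j\Delta_j<0$ for all $j$. Choose $\kappa>0$ so that the positive numbers
$$p_j=-\kappa q_j/\Delta_j \tag{14}$$
sum to one.

Let $P_X$ put mass $p_j$ uniformly on the circle $z_j(\theta)=(\cos\theta,\sin\theta,v_j)$, and let $\eta=\alpha_j$ on that circle.

*The candidates.* For a square-integrable function $\psi$ on the circle, put
$$J_j\psi=\frac1{2\pi}\int_0^{2\pi}\psi(\theta)\Phi(z_j(\theta))\,d\theta\in H .$$
The kernel has the expansion
$$k(z_j(\theta),z_l(\theta'))=G_{jl}\sum_{n\in\mathbb Z}\mu_{|n|}e^{\mathrm in(\theta-\theta')},\qquad \mu_n=e^{-2\gamma}\sum_{r\ge0}\frac{\gamma^{n+2r}}{r!\,(n+r)!}.$$
In particular, $0<\mu_{n+1}\le\gamma\mu_n/(n+1)$. In terms of Fourier coefficients,
$$\|J_j\psi\|^2=\sum_{n\in\mathbb Z}\mu_{|n|}|\hat\psi(n)|^2. \tag{15}$$
For $n\ge1$, the function $e_{j,n}=J_j(\cos n\,\cdot)$ satisfies $\|e_{j,n}\|^2=\mu_n/2$ and $e_{j,n}(z_l(\theta))=G_{jl}\mu_n\cos n\theta$.

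Since $G$ is invertible, some linear combination $g$ of the functions $J_j1$ equals $b_l$ on the $l$th circle for every $l$. Define
$$f^{(n)}=g+\mu_n^{-1}\sum_{j=1}^4q_je_{j,n}.$$
Then $f^{(n)}(z_l(\theta))=b_l+\sigma_l\cos n\theta$. We use $f^{(n)}$ for the first problem at sample size $m_n=\lceil(\kappa\mu_n)^{-1/a}\rceil$. These sizes are eventually strictly increasing, and $c=c_1(m_n)$ satisfies $c/\mu_n\to\kappa$.

*Stationarity.* Let $\psi_j(\theta)=C_1'(\alpha_j,b_j+\sigma_j\cos\theta)$, which is defined almost everywhere. It is bounded and even, and it has mean zero by (11) and (12). Therefore
$$\psi_j(\theta)=2\Delta_j\cos\theta+r_j(\theta),$$
where $r_j$ contains only frequencies of absolute value at least two.

Almost surely, the loss is differentiable at all sampled values of $f^{(n)}$, and we use these derivatives in (2). By (14), the expectation of the vector in the second inequality of (2) is
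$$\sum_jp_jJ_j(\psi_j(n\,\cdot))+2cf^{(n)}
=2\Big(\frac c{\mu_n}-\kappa\Big)\sum_jq_je_{j,n}+2cg+\sum_jp_jJ_j(r_j(n\,\cdot)).$$
The first term on the right has norm $o(\sqrt{\mu_n})$, and the second has norm $O(\mu_n)$. By (15), the third has norm $O(\sup_{l\ge2n}\sqrt{\mu_l})=o(\sqrt{\mu_n})$.

The sampled derivatives are bounded uniformly in $n$. By independence, the vector deviates from its expectation by $O_P(m_n^{-1/2})$, which is $o_P(\sqrt c)$ because $a<1$. So the stationarity tolerance of $f^{(n)}$ tends to zero in probability.

*Risk.* Use an exact minimizer $f_2$ for the second problem. By Lemmas 1(i) and 4, almost surely $|f_2|<A$ on the third and fourth circles, outside a set whose $P_X$-measure tends to zero. By (12) and (13), $|f^{(n)}|>A$ on at least a third of each of these circles. Where both inequalities hold, the pair predicts $-1$ although $\eta=3/4$.

Along $(m_n)$, the excess risk is therefore at least $(p_3+p_4)/6-o(1)$. Using exact minimizers at all other sample sizes gives an inconsistent stationary rule. ∎

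### Proof of Theorem 2

Lemmas 5 and 3(ii) show that (a) implies (b). By Lemma 1(i), (b) implies (c), and the final sentence of the theorem holds. Lemmas 6 and 7 show that (c) implies (a). ∎
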